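# Burn and density funnel control: from a compatibility assumption to conditions on the plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berger recently proposed a model-free, derivative-free funnel controller for a tokamak burn model with amplitude- and rate-limited actuators. His theorem keeps the errors in funnels about corrected references, assuming that the corrections produced by the closed loop obey bounds fixed in advance. We analyse the same controller without this assumption. For every tuning, the solution is global and bounded unless the outputs leave every compact subset of the region in which the plant is defined. For globally defined plants with bounded coefficients and a damped density channel of positive gain, and for sufficiently smooth design data, we characterise boundedness of the corrections by an integral condition. Without damping the corrections can diverge however small the drift. If the actuators can follow the references with some margin in amplitude and rate, and the initial errors are small, a suitable tuning makes the *uncorrected* errors decay at a prescribed rate to a prescribed accuracy. On the noise-free ITER benchmark, a very stiff tuning provably keeps density and energy within 1.1% and 0.9% of their set points for all time.

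## 1. Introduction

A controller for a safety-critical plant should come with a guarantee that can be checked before the plant is run. This paper supplies such guarantees for the burn and density controller of [1]. We begin with the setting.

### 1.1. Plant

The zero-dimensional burn model describes a deuterium–tritium plasma by three particle densities, the stored energy and the energy confinement time. The electron density and the stored energy are measured. Fuelling acts on the first with relative degree two, and heating acts on the second with relative degree one. Both actuators are limited in amplitude, and the heating also in rate.

### 1.2. Control objectives

Both outputs are to stay in given bands about their references. The controller of [1] shifts the references whenever an input saturates, and its funnels are centred at the shifted references. Operational limits concern the physical outputs, so a useful guarantee must also bound the shifts.

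### 1.3. Why the compatibility assumption matters

The main result of [1], Theorem 4.5, assumes such bounds along every closed-loop solution. Proposition 5.1 of [1] offers a sufficient condition for them, which is reported there to fail on the ITER benchmark. We observe in Section 3.3 that it fails for all data. Thus [1] leaves open when its controller is guaranteed to work.

### 1.4. Related work

Funnel control goes back to [11]. The controller of [1] combines the input filter of [5] with the reference modification of [7]. Feasibility conditions under amplitude limits are known for relative degree one [9] and, with measured derivatives, for higher relative degree [8, 12]. The recent conditions of [6] use measured velocities and known bounds on the drift.

Other designs widen the funnel during saturation [2, 3, 13, 17]. The state feedback of [13] gives bounded signals for bounded-input bounded-state plants under a plant-dependent parameter condition. Part (i) of our main theorem is in the spirit of that result and of [7], but holds for every tuning of an output feedback. The design of [17] handles amplitude and rate limits by output feedback and leaves the a priori computation of the funnel widths open.

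We use the classical sliding variable $\dot z+\kappa z$ of a tracking error $z$; see [16]. The new ingredient is that the controller of [1], which never measures this variable, acts on it like a relay with an explicit dead zone and delay (Lemmas 3.2 and 3.3).

### 1.5. Contributions

(I) For the whole system class of [1] and every tuning, no assumption on the corrections is needed if the outputs stay in a compact subset of their domain (Theorem 3.4(i)). On the burn model, a solution can end in finite time only through vanishing stored energy (Corollary 3.6).

(II) For globally defined plants with bounded coefficients, damping and positive gain in the density channel, and with density reference and funnel in $W^{2,\infty}$, we give a necessary and sufficient condition for bounded corrections (Theorem 3.4(ii)). Without damping, no ratio of actuator authority to drift suffices (Proposition 3.7).

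(III) Under strict amplitude and rate authority near the reference, and for small initial errors, an explicit tuning gives prescribed bounds on the uncorrected errors (Theorem 3.4(iii)). For coefficients that are given functions of time, the non-strict authority inequalities are necessary for any controller to achieve arbitrary accuracy (Remark 3.5).

(IV) An open-loop test that admits energy bursts (Proposition 4.1) is verified for the plant, disturbances, initial state and actuator limits of the benchmark in [1]. The tuning differs from that of [1] and is far too stiff for noisy measurements.

### 1.6. Nomenclature

$W^{k,\infty}$ is the Sobolev space on $\mathbb R_{\ge0}$, $\|\cdot\|$ is the essential supremum norm, and $r_+=\max\{r,0\}$. A formula containing $\pm$ stands for two formulas, one with all upper and one with all lower signs. Relations involving derivatives or measurable signals hold almost everywhere.

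## 2. Model and system class

### 2.1. Model equations

The model of [1, Section 2] is

$$
\begin{aligned}
\dot n_\alpha&=-\frac{n_\alpha}{k_\alpha\tau}+R+d_2,&
\dot n_{DT}&=-\frac{n_{DT}}{k_{DT}\tau}-2R+\frac{n_n}{k_d\tau}+d_3,\\
\dot n_n&=-\frac{n_n}{k_d\tau}+S,&
\dot E&=-\frac E\tau+Q_\alpha R-P_{\rm rad}+P_{\rm aux}+d_4,\\
T_c\dot\tau&=d_1c_\tau n_e^{\alpha_n}(E/\tau)^{-\alpha_P}-\tau ,
\end{aligned}\tag{2.1}
$$

with positive constants, $\alpha_P<1$, $n_e=n_{DT}+2n_\alpha$ and

$$
T=\frac{2E}{3(2n_e-n_\alpha)},\qquad R=\tfrac14n_{DT}^2\langle\sigma v\rangle(T),\qquad P_{\rm rad}=A_b(n_e+2n_\alpha)n_e\sqrt T .
$$

The reactivity $\langle\sigma v\rangle$ is nonnegative, bounded and locally Lipschitz. The disturbances satisfy $d_1,d_4\in L^\infty$, $\operatorname{ess\,inf}d_1>0$ and $0\le d_2,d_3\in W^{1,\infty}$. The densities are nonnegative, and $n_e,E,\tau>0$.

With bars denoting an operating point, the outputs are $y_1=n_e/\bar n_e$ and $y_2=E/\bar E$. The inputs are $u_1=S/\bar S-1\ge-1$ and $u_2=P_{\rm aux}/\bar P-1\ge-1$.

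### 2.2. System class

Let $Y\subseteq\mathbb R^2$ be a product of open, possibly unbounded intervals. We consider the class of [1, Definition 3.1] on output histories with values in $\overline Y$:

$$
\ddot y_1=F_1+\gamma u_1,\qquad \dot y_2=F_2+a_2u_2,\qquad a_2>0, \tag{2.2}
$$

$$
F_1=f_1(y_1,\dot y_1,y_2,d,\mathcal T(y)),\qquad F_2=f_2(y,d,\mathcal T(y)),\qquad \gamma=g(\mathcal T(y)).
$$

Here $d$ is bounded, $f_1,f_2,g$ are continuous, $g\ne0$, and $f_1$ grows at most linearly in $\dot y_1$. The operator $\mathcal T$ is causal and locally Lipschitz. Bounded histories keep $(y,d,\mathcal T(y))$ in a compact subset of the domain of these functions.

Apart from local solvability, we use only the following consequence of the definition.

**(P)** For each compact $\mathcal K\subset Y$ there is $M$ such that $|F_1|\le M(1+|\dot y_1|)$ and $|F_2|,|\gamma|\le M$ as long as $y$ has stayed in $\mathcal K$.

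By [1, Proposition 3.2], the model (2.1) belongs to the class whenever $\overline Y$ is a compact subset of $(0,\infty)^2$.

## 3. Controller and main result

### 3.1. Input constraints

Fix $u_i^-<0<u_i^+$ and $\hat r>0$, and put $M_i=\max\{u_i^+,-u_i^-\}$. An input is *admissible* if $u_i\in[u_i^-,u_i^+]$, $u_1$ is measurable and $u_2$ is Lipschitz with constant $\hat r$.

The initial values $y(0)\in Y$, $\dot y_1(0)$ and $u_2(0)\in[u_2^-,u_2^+]$ are given. A *trajectory* is a solution of (2.2) with these initial values, outputs in $Y$ and an admissible input. The projections onto $[u_i^-,u_i^+]$ and $[-\hat r,\hat r]$ are denoted by $\operatorname{sat}_i$ and $\operatorname{sat}_{\hat r}$.

### 3.2. The controller

Let $y_{{\rm ref},i},\psi_i\in W^{1,\infty}$ with $\underline\psi_i:=\inf\psi_i>0$, and put $\overline\psi_i=\|\psi_i\|$. The uncorrected errors are $z_i=y_i-y_{{\rm ref},i}$. The controller of [1] reads

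$$
\begin{aligned}
&e_i=z_i+I_i,\qquad k_i=(1-e_i^2/\psi_i^2)^{-1},\qquad \eta_i=k_ie_i,\qquad w_i=v_i-\operatorname{sat}_i(v_i),\\
&\theta=\xi+\eta_1,\qquad v_1=-\frac{\theta}{\hat\theta^2-\theta^2},\qquad u_1=\operatorname{sat}_1(v_1),\qquad v_2=-\eta_2,\\
&\dot\xi=-\kappa_3\xi+v_1,\qquad \dot I_3=-\kappa_3I_3+\nu_1w_1,\qquad \dot I_1=-\kappa_1I_1+I_3,\\
&\dot I_2=-\kappa_2I_2+\nu_2w_2,\qquad \dot u_2=\operatorname{sat}_{\hat r}\big(k_3(\operatorname{sat}_2(v_2)-u_2)\big),
\end{aligned}\tag{3.1}
$$

where $i=1,2$. A *tuning* is a choice of $\psi_1,\psi_2$, of positive constants $\hat\theta,\kappa_1,\kappa_2,\kappa_3,\nu_1,\nu_2,k_3$, and of initial values of $\xi,I_1,I_2,I_3$ with $|e_i(0)|<\psi_i(0)$ and $|\theta(0)|<\hat\theta$. These inequalities always hold for

$$
I_1(0)=-z_1(0),\qquad I_2(0)=-z_2(0),\qquad \xi(0)=I_3(0)=0. \tag{3.2}
$$

A correction is also used to absorb the initial error in [14, Remark 3].

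Closed-loop solutions evolve in the domain given by $y\in Y$, $|e_i|<\psi_i$ and $|\theta|<\hat\theta$. A solution exists, and each solution extends to a maximal one on some $[0,\omega)$. The closure of the graph of a maximal solution is not a compact subset of the domain. This is [10, Theorem B.1], applied as in Step 1 of the proof of [1, Theorem 4.5]; that step uses no bound on the corrections for $t>0$.

We call a solution *regular* if $\omega=\infty$, the signals $y$, $\dot y_1$ and all signals in (3.1) are bounded, and

$$
\inf(\psi_i-|e_i|)>0\quad(i=1,2),\qquad \inf(\hat\theta-|\theta|)>0 .
$$

### 3.3. Compatibility

Assumption 4.1 of [1] requires $|I_2|\le\hat I_2$ and $|I_3|\le\hat I_3$ along every maximal solution. The box is chosen so that these bounds confine $y$ to a compact subset of its interior. Theorem 4.5 of [1] then yields regularity. Its further estimates follow directly from $z_i=e_i-I_i$ and the linear equations for the $I_j$.

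The sufficient condition in [1, Proposition 5.1] includes

$$
\bar v_1<\min\{u_1^+,-u_1^-\}+\kappa_3\hat I_3/\nu_1 .
$$

By the definitions given there, $\bar v_1\ge\kappa_3\bar k_1\overline\psi_1$ and $\bar k_1>(M_1/\kappa_3+\hat I_3/\nu_1)/\underline\psi_1$. Hence $\bar v_1>M_1+\kappa_3\hat I_3/\nu_1$, and the condition never holds.

### 3.4. Three preliminary lemmas

We use three elementary facts from [1, Lemmas 4.2–4.4].

- **(F1)** If $x$ is locally absolutely continuous and $\dot x\le0$ wherever $x>c$, then $x(t)\le\max\{x(t_0),c\}$ for $t\ge t_0$.
- **(F2)** The input generated by (3.1) is admissible.
- **(F3)** The signal $\xi_s=\xi-I_3/\nu_1$ obeys $\dot\xi_s=-\kappa_3\xi_s+u_1$. Hence $|\xi_s|\le\bar\xi:=\max\{|\xi_s(0)|,M_1/\kappa_3\}$.

Along a solution, put $\varpi_i=e_i/\psi_i$ and $\chi(\varpi)=2\varpi^3/(1+\varpi^2)$, and define

$$
s_i=\dot z_i+\kappa_iz_i,\qquad q_i=\dot e_i-\chi(\varpi_i)\dot\psi_i,\qquad K_i=(1+\varpi_i^2)k_i^2,\qquad J=-\nu_1\eta_1,
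$$

$$
\epsilon_1=\kappa_1\overline\psi_1+\|\dot\psi_1\|+\nu_1(\hat\theta+\bar\xi),\qquad \epsilon_2=\kappa_2\overline\psi_2+\|\dot\psi_2\|.
$$

On $[-1,1]$ we have $|\chi|\le1$, $0\le\chi'\le2$ and $|\chi(\varpi)-\varpi|\le\frac12$.

**Lemma 3.1 (Error equations).** *Every solution satisfies*

$$
\dot\eta_i=K_iq_i,\qquad K_i=k_i+2\eta_i^2/\psi_i^2,\qquad 1\le k_i\le1+|\eta_i|/\psi_i, \tag{3.3}
$$

$$
\dot e_1=s_1-\kappa_1e_1+I_3,\qquad I_3=J+\nu_1(\theta-\xi_s),\qquad \dot e_2=s_2-\kappa_2e_2+\nu_2w_2. \tag{3.4}
$$

*In particular, $|I_3-J|\le\epsilon_1$, and both $\dot e_1$ and $q_1$ lie within $\epsilon_1$ of $s_1+J$. Both $\dot e_2$ and $q_2$ lie within $\epsilon_2$ of $s_2+\nu_2w_2$.*

*Proof.* The partial derivatives of $\eta=e/(1-e^2/\psi^2)$ with respect to $e$ and $\psi$ are $K$ and $-2\varpi^3k^2=-K\chi(\varpi)$. Together with $\eta/\psi=\varpi k$ and $k=1+\varpi^2k$, this gives (3.3). For (3.4), insert $I_i=e_i-z_i$ and $\xi=\theta-\eta_1$ into (3.1) and (F3). ∎

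**Lemma 3.2 (Relay property of the heating channel).** *Let $0<h\le t<\omega$ and $c_2(h):=\epsilon_2+2\overline\psi_2/h$. If $\mp s_2\ge c_2(h)$ on $[t-h,t]$, then $\operatorname{sat}_2(v_2(t))=u_2^\pm$.*

*Proof.* By symmetry, let $s_2\le-c_2(h)$. Wherever $v_2<u_2^+$ we have $w_2\le0$. There $\dot e_2,q_2\le-2\overline\psi_2/h$, and so $\dot v_2=-K_2q_2>0$.

If $v_2(t)<u_2^+$, then (F1) forces $v_2<u_2^+$ on all of $[t-h,t]$. So $e_2$ falls by at least $2\overline\psi_2$, contradicting $|e_2|<\overline\psi_2$. ∎

The fuelling channel is harder, because $\theta$ can rebound from its barrier and take the input out of saturation. We show that for large $|s_1|$ the rebounds soon become too small to do so. For $\psi_1\in W^{2,\infty}$ put

$$
\ell=\kappa_1+\frac{2\|\dot\psi_1\|}{\underline\psi_1},\qquad
A_\psi=\kappa_1\|\dot\psi_1\|+\|\ddot\psi_1\|+\frac{\|\dot\psi_1\|^2}{\underline\psi_1},\qquad
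m=\overline\psi_1^2+\frac{\nu_1}{\kappa_3^2},
$$

and, for $A\ge0$,

$$
c_1(A)=\max\Big\{\frac{56A}{\kappa_3}+8\epsilon_1,\ (6\kappa_3+\nu_1)\overline\psi_1,\ \frac{16A_\psi}{\kappa_3},\ 16\sqrt{\ell\nu_1m},\ \frac{452\,\kappa_3m^2}{\underline\psi_1^2}\Big(2M_1+\frac1{\hat\theta}\Big)\Big\}. \tag{3.5}
$$

**Lemma 3.3 (Relay property of the fuelling channel).** *Let $\psi_1\in W^{2,\infty}$, $7/\kappa_3\le t<\omega$, and $|\dot s_1|\le A$ on $[t-7/\kappa_3,t]$. If $\mp s_1(t)\ge c_1(A)$, then $u_1(t)=u_1^\pm$.*

*Proof.* We omit the channel index on $e,s,q,v,w,\eta,\varpi,\psi,\nu,K$. By symmetry, let $X:=-s(t)\ge c_1(A)$. Put $t_j=t-(7-j)/\kappa_3$ for $j=0,1,2$. The first entry of (3.5) gives $7A/\kappa_3+\epsilon_1\le X/8$. Hence, on $[t_0,t]$,

$$
|q-(J-X)|\le X/8,\qquad|\dot e-(J-X)|\le X/8,\qquad |I_3-J|\le X/8 .
$$

*Step 1 (the size of $J$).* Wherever $J<X/2$, we have $\dot J=-\nu Kq>0$ and $\dot e\le-3X/8$. By (F1), the inequality $J\ge X/2$ persists once it holds. It holds by time $t_1$, since otherwise $e$ would fall by at least $3X/(8\kappa_3)>2\overline\psi$. The same argument gives $J\le3X/2$ on $[t_1,t]$.

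Now use $\nu\xi=J+\nu\theta$, (3.3) and $X\ge\nu\overline\psi$. On $[t_1,t]$ we obtain

$$
|q|\le\tfrac58X,\qquad \tfrac38X\le I_3\le\tfrac{13}8X,\qquad \nu\xi\ge\tfrac38X,\qquad \frac{2\Lambda}{\nu}\le K\le\frac{7X^2}{\nu^2\underline\psi^2}, \tag{3.6}
$$

where $\Lambda:=X^2/(4\nu\overline\psi^2)$. The fourth entry of (3.5) gives $\Lambda\ge\ell$.

*Step 2 (a one-sided bound on $q$).* The function $p:=q-I_3=s-\kappa_1e-\chi(\varpi)\dot\psi$ is absolutely continuous. Differentiate it, using $\dot e=q+\chi\dot\psi$ and $\psi\dot\varpi=q+(\chi-\varpi)\dot\psi$. This gives

$$
|\dot p|\le A+A_\psi+\ell|q|\le\tfrac1{12}\kappa_3X+\ell|q|. \tag{3.7}
$$

Let

$$
\zeta:=q-\nu(\theta+\hat\theta)=p+J-\nu(\xi_s+\hat\theta),
$$

so that $\zeta<q$. By (F3), $\nu|\dot\xi_s|\le2\kappa_3\nu\bar\xi\le\kappa_3X/4$. Wherever $\zeta>0$ in $[t_1,t]$, it follows that

$$
\dot\zeta\le\tfrac13\kappa_3X+(\ell-\nu K)q\le\tfrac13\kappa_3X-\Lambda\zeta .
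$$

Thus $\zeta(r)\le\kappa_3X/(3\Lambda)+\frac58Xe^{-\Lambda(r-t_1)}$. Since $e^{-x}\le1/x$ for $x>0$, we get $\zeta\le\kappa_3X/\Lambda$ on $[t_2,t]$, that is,

$$
q\le\nu(\theta+\hat\theta)+4\nu\kappa_3\overline\psi^2/X\qquad\text{on }[t_2,t]. \tag{3.8}
$$

*Step 3 (deep saturation is reached).* Put $N=\kappa_3X/(8\nu)$. Then $N\ge\kappa_3\bar\xi\ge M_1$. Wherever $v<N$ in $[t_1,t]$, we have $w\le v_+<N$, and hence

$$
\dot I_3<-\tfrac14\kappa_3X. \tag{3.9}
$$

By (3.6), $I_3$ stays in an interval of length $5X/4$. So (3.9) cannot hold throughout $[t_2,t]$, which has length $5/\kappa_3$. Therefore $v\ge N$ somewhere in $[t_2,t]$.

*Step 4 (the rebound is small).* Suppose that $v(t)<u_1^+$, and let $t_3\in[t_2,t)$ be the last time with $v=N$. For $\theta\le0$, partial fractions give

$$
\frac1{2(\theta+\hat\theta)}-\frac1{2\hat\theta}\le v\le\frac1{2(\theta+\hat\theta)}. \tag{3.10}
$$

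So $\theta(t_3)+\hat\theta\le4\nu/(\kappa_3X)$, and (3.8) yields $q(t_3)\le\bar q:=4\nu\kappa_3m/X$.

By (3.5), $2\ell\bar q\le\kappa_3X/32$. Thus (3.7) and (3.9) give $\dot q\le-\kappa_3X/8$ wherever $0<q<2\bar q$ in $(t_3,t]$. Consequently,

$$
q(r)\le\big(\bar q-\tfrac18\kappa_3X(r-t_3)\big)_+,\qquad \int_{t_3}^tq_+\le\frac{4\bar q^2}{\kappa_3X}.
$$

On $[t_3,t]$ we have $\kappa_3\xi\ge3N\ge v$, so $\dot\theta=-\kappa_3\xi+v+Kq\le Kq_+$. With (3.6) and (3.5),

$$
\theta(t)+\hat\theta\le\frac{4\nu}{\kappa_3X}+\frac{448\,\kappa_3m^2}{\underline\psi^2X}\le\frac{452\,\kappa_3m^2}{\underline\psi^2X}\le\Big(2M_1+\frac1{\hat\theta}\Big)^{-1}.
$$

Now (3.10) gives $v(t)\ge M_1\ge u_1^+$, a contradiction. ∎

### 3.5. Main result

We need two notions. The plant is *damped with bounded coefficients* along a trajectory on $[0,\omega)$ if there are measurable $b,F_0$ and constants $\underline b,L>0$ with

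$$
F_1=-b\dot y_1+F_0,\qquad \underline b\le b\le L,\qquad 0<\gamma\le L,\qquad |F_0|,|F_2|\le L. \tag{3.11}
$$

In that case, define the output velocities under extreme inputs by

$$
\dot p_1^\pm=-bp_1^\pm+F_0+\gamma u_1^\pm,\quad p_1^\pm(0)=\dot y_1(0),\qquad p_2^\pm=F_2+a_2u_2^\pm .
$$

The *shortfall* of actuator $i$ is the largest distance by which the reference outruns them:

$$
\Delta_i=\max_\pm\ \sup_{0\le r\le t<\omega}\ \pm\int_r^t(\dot y_{{\rm ref},i}-p_i^\pm)\in[0,\infty].
$$

The plant has *strict authority*, with constants $\mu,\rho>0$, if the following hold:

- $y_{{\rm ref},1}\in W^{2,\infty}$, and all points within max-norm distance $\rho$ of the range of $y_{\rm ref}$ lie in one compact subset of $Y$;
- $f:=F_2-\dot y_{{\rm ref},2}$ is locally absolutely continuous along trajectories;
- as long as a trajectory has satisfied $|z_i|,|\dot z_i|\le\rho$ for $i=1,2$, it obeys

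$$
\pm(F_1+\gamma u_1^\pm-\ddot y_{{\rm ref},1})\ge\mu,\qquad \pm(f+a_2u_2^\pm)\ge\mu,\qquad |\dot f|\le a_2\hat r-\mu. \tag{3.12}
$$

**Theorem 3.4.** *Consider a plant (2.2) under the controller (3.1).*

*(i) For every tuning, every maximal solution whose outputs stay in a compact subset of $Y$ is regular.*

*(ii) Let $y_{{\rm ref},1},\psi_1\in W^{2,\infty}$, the tuning being otherwise arbitrary. If (3.11) holds along a maximal solution, then*

$$
\tfrac12\Delta_i\le\sup_{[0,\omega)}|z_i|\le\Delta_i+C,\qquad i=1,2. \tag{3.13}
$$

*The constant $C$ is explicit and depends only on $\underline b,L,a_2$, the actuator limits, the references, the tuning and the initial values. If in addition $Y=\mathbb R^2$, then $\omega=\infty$ and*

$$
I_2,I_3\text{ are bounded}\iff\text{the solution is regular}\iff\Delta_1,\Delta_2<\infty .
$$

*(iii) Let the plant have strict authority, let $\kappa>0$, and suppose that*

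$$
\Sigma_0:=\max_i\big(\kappa|z_i(0)|+|\dot z_i(0)|\big)<\Sigma_*:=\min\Big\{\kappa\rho,\frac\rho2,\frac\mu4,\frac\mu{4\kappa}\Big\}.
$$

*Then for each $\varepsilon>0$ there is an explicit tuning for which every maximal solution is regular and*

$$
|y_i(t)-y_{{\rm ref},i}(t)|\le\frac{2\Sigma_0}{\kappa}e^{-\kappa t}+\varepsilon\qquad(t\ge0,\ i=1,2).
$$

*Proof.* Steps 1–3 prove (i), and Steps 4–6 prove (ii). Part (iii) is proved in Section 4.

*Step 1 (boundedness of $s_1,s_2$).* We argue as in [1]. By (P) and (F2), $\dot y_2$ is bounded and $|\ddot y_1|\le M'(1+|\dot y_1|)$ for some $M'$. Every time interval of length one contains a point at which $|\dot y_1|\le2\sup|y_1|$. Gronwall's inequality, started from such a point or from $0$, bounds $\dot y_1$ on $[0,\omega)$. Hence $s_1$ and $s_2$ are bounded.

*Step 2 (boundedness of the gains and corrections).* Norms are now taken over $[0,\omega)$. By Lemma 3.1, $q_1$ has the sign opposite to $\eta_1$ wherever $\nu_1|\eta_1|>\|s_1\|+\epsilon_1$. Likewise, $q_2$ has the sign opposite to $\eta_2$ wherever $\nu_2(|\eta_2|-M_2)>\|s_2\|+\epsilon_2$. Since $\dot\eta_i=K_iq_i$, (F1) gives

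$$
|\eta_1|\le\max\Big\{|\eta_1(0)|,\frac{\|s_1\|+\epsilon_1}{\nu_1}\Big\},\qquad
|\eta_2|\le\max\Big\{|\eta_2(0)|,M_2+\frac{\|s_2\|+\epsilon_2}{\nu_2}\Big\}.
$$

By Lemma 3.1, $k_i,K_i,q_i$ and $I_3$ are bounded. So are $v_2$, $\xi=\theta-\eta_1$ and $I_i=e_i-z_i$. Boundedness of $k_i$ gives $\inf(\psi_i-|e_i|)>0$.

*Step 3 (boundedness of $v_1$ and globality).* We have $\dot\theta=-\kappa_3\theta+v_1+B$, where $B=\kappa_3\eta_1+K_1q_1$ is bounded. Hence $\theta\dot\theta\le|\theta|(\|B\|-|v_1|)$. As $|v_1|$ increases with $|\theta|$, (F1) gives $|v_1|\le\max\{|v_1(0)|,\|B\|\}$. Thus $\inf(\hat\theta-|\theta|)>0$.

If $\omega$ were finite, the graph would have compact closure in the domain, which is impossible. This proves (i).

*Step 4 (the lower bound in (3.13)).* Since $\gamma>0$, comparison gives $p_i^-\le\dot y_i\le p_i^+$. Therefore

$$
\pm\int_r^t(\dot y_{{\rm ref},i}-p_i^\pm)\le\pm\big(z_i(r)-z_i(t)\big)\le2\sup|z_i|.
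$$

*Step 5 (the upper bound in (3.13)).* By (3.11) and (F1), $|\dot y_i|$ and $|p_i^\pm|$ are at most

$$
D_0=\max\{|\dot y_1(0)|,\ L(1+M_1)/\underline b,\ L+a_2M_2\}.
$$

Hence $|\dot z_i|\le D:=D_0+\max_j\|\dot y_{{\rm ref},j}\|$ and

$$
|\dot s_1|\le A:=L(D_0+1+M_1)+\|\ddot y_{{\rm ref},1}\|+\kappa_1D .
$$

With $h=7/\kappa_3$, $c_1=c_1(A)$ and $c_2=c_2(h)$, put

$$
c_i^*=\max\{|z_i(0)|,(c_i+D)/\kappa_i\}+Dh .
$$

Whenever $z_i(t)<-c_i^*$, we have $t>h$ and $s_i\le-c_i$ on $[t-h,t]$. Lemmas 3.2 and 3.3 then give $\operatorname{sat}_i(v_i(t))=u_i^+$.

Fix such a $t$, and let $r<t$ be the last time with $z_i(r)=-c_i^*$. Then $\operatorname{sat}_i(v_i)=u_i^+$ on $(r,t]$, and

$$
z_i(t)\ge-c_i^*-\Delta_i-\int_r^t(p_i^+-\dot y_i).
$$

For $i=1$ the integrand solves $\dot x=-bx$, so the integral is at most $2D_0/\underline b$.

For $i=2$ the integrand is $a_2x$, where $x=u_2^+-u_2\in[0,2M_2]$ and $\dot x=-\min\{\hat r,k_3x\}$. As in the proof of [1, Proposition 5.1],

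$$
\frac{d}{dt}\Big(\frac{x^2}{2\hat r}+\frac{x}{k_3}\Big)=-\Big(\frac x{\hat r}+\frac1{k_3}\Big)\min\{\hat r,k_3x\}\le-x .
$$

So the integral is at most $2a_2M_2(M_2/\hat r+1/k_3)$. Positive errors are treated symmetrically. Thus (3.13) holds with

$$
C=\max\big\{c_1^*+2D_0/\underline b,\ \ c_2^*+2a_2M_2(M_2/\hat r+1/k_3)\big\}.
$$

*Step 6 (the equivalence).* Let $Y=\mathbb R^2$. As $\dot y$ is bounded, $\omega<\infty$ would contradict (i). If $I_2,I_3$ are bounded, then so are $I_1$ and $z_i=e_i-I_i$, and (3.13) gives $\Delta_i<\infty$. If both shortfalls are finite, then $y$ is bounded by (3.13), and (i) gives regularity. Regularity includes boundedness of $I_2,I_3$. ∎

Part (i) contains [1, Theorem 4.5], because the assumption of that theorem confines the outputs to a compact subset of the box. Parts (ii) and (iii) derive this confinement from properties of the plant.

**Remark 3.5 (Sharpness).** Suppose that $b,F_0,\gamma,F_2$ are given functions of time satisfying (3.11), and that $Y=\mathbb R^2$. Then the shortfalls are open-loop quantities, and Step 4 applies to every admissible input. So every tuning in (ii) keeps the errors bounded if any admissible input does.

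For state-dependent coefficients, the shortfalls can be estimated over all trajectories. For example, suppose the references are constant, $\pm(F_0+\gamma u_1^\pm)\ge0$ and $\pm p_2^\pm\ge0$. Then $\Delta_1\le|\dot y_1(0)|/\underline b$ and $\Delta_2=0$.

If $\Sigma_0=0$, part (iii) keeps the uncorrected errors in any prescribed funnels whose widths are bounded away from zero. Conversely, let $F_1,F_2$ and $\gamma>0$ be given bounded functions of time, and suppose that admissible inputs achieve $\|z_1\|,\|z_2\|\to0$. Along a subsequence, $u_1$ converges weak-$*$ and $u_2$ converges locally uniformly. The limit is admissible and gives $z\equiv0$. Hence (3.12) holds with $\mu=0$.

**Corollary 3.6.** *Apply (3.1), with any tuning, to the burn model (2.1). Then the maximal solution is global, or $E(t)\to0$ as $t\to\omega<\infty$.*

*Proof.* Let $\omega<\infty$. The densities are bounded, because $\frac d{dt}(n_e+n_n)\le S+2d_2+d_3$. So $R$ is bounded, $\dot E$ is bounded above, and $E$ has a finite limit at $\omega$.

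Moreover, $\tau(t)\ge\tau(0)e^{-t/T_c}$ and $\dot n_e\ge-n_e/(\min\{k_\alpha,k_{DT}\}\tau)$, so $\inf n_e>0$. If the limit of $E$ were positive, the outputs would stay in a compact subset of a box for which (2.1) belongs to the class. Theorem 3.4(i) would then give $\omega=\infty$. ∎

The next result shows that the damping in (ii) cannot be omitted. A similar phenomenon is known for the double integrator under saturated linear feedback [15].

**Proposition 3.7.** *Let $0<\lambda<1$, $u_1^\pm=\pm1$, $y_{\rm ref}=0$, $Y=\mathbb R^2$ and*

$$
\ddot y_1=\lambda\tanh\dot y_1+u_1,\qquad\dot y_2=u_2 .
$$

*Fix any design constants and funnels with $\psi_1\in W^{2,\infty}$, and initialise by (3.2). If $\frac12\dot y_1(0)^2+|y_1(0)|$ is large enough, then $y_1$, $I_1$ and $I_3$ are unbounded.*

An admissible input can cancel this drift and steer every initial state to rest, so the divergence is caused by the controller.

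*Proof.* Write $y=y_1$ and $H=\frac12\dot y^2+|y|$. Since $|\ddot y|\le2$ and $\dot y_2$ is bounded, Theorem 3.4(i) excludes $\omega<\infty$. We have

$$
\dot H=\lambda\dot y\tanh\dot y+\dot y(u_1+\operatorname{sgn}y),\qquad |\dot H|\le3\sqrt{2H}.
$$

Let $H(t_0)=\varrho^2$ with $\varrho$ large. On $\mathcal I=[t_0,t_0+\varrho/10]$ we then have $H\ge\varrho^2/2$, $|\dot y|\le2\varrho$ and $|\dot s_1|\le2+2\kappa_1\varrho$. Put $\mathcal I'=[t_0+7/\kappa_3,t_0+\varrho/10]$.

The threshold $c_1(A)$ grows at most linearly in $A$. Lemma 3.3 therefore gives $C_0$, independent of $\varrho$ and $t_0$, such that $u_1=-\operatorname{sgn}y$ at all times in $\mathcal I'$ with $|y|\ge C_0\varrho$. There are two cases.

- If $|y|\ge C_0\varrho$ throughout $\mathcal I'$, then $\ddot y$ has constant sign there and $|\ddot y|\ge1-\lambda$. So $\int_{\mathcal I}|\dot y|\ge(1-\lambda)|\mathcal I'|^2/4$.
- Otherwise $|\dot y|\ge\varrho/2$ at some point, and hence $|\dot y|\ge\varrho/4$ on $\mathcal I$. Then $y$ is monotone, $\int_{\mathcal I}|\dot y|\ge\varrho^2/40$, and the integral of $|\dot y|$ over the times with $|y|<C_0\varrho$ is at most $2C_0\varrho$.

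In both cases, $x\tanh x\ge|x|-1$ yields

$$
H(t_0+\varrho/10)-H(t_0)\ge\lambda\int_{\mathcal I}|\dot y|-\Big(\frac1{10}+\frac{28}{\kappa_3}+4C_0\Big)\varrho\ge1
$$

for all sufficiently large $\varrho$. By iteration, $H$ is unbounded. As $\ddot y$ is bounded, $y$ is unbounded. Hence so are $I_1=e_1-y$ and $I_3$. ∎

## 4. A priori verifiable conditions

We now give a test that involves only open-loop trajectories and allows discontinuous bursts. Let $y_{{\rm ref},1}\in W^{2,\infty}$, and fix $\kappa_1,\kappa_2,k_3$. Let $\beta\in L^\infty$ be such that

$$
f:=F_2-\dot y_{{\rm ref},2}-\beta
$$

is locally absolutely continuous along trajectories. Put $\beta_1=0$, $\beta_2=\beta$ and $\sigma_i=s_i-\beta_i$. Then $\sigma_2=f+a_2u_2+\kappa_2z_2$, and

$$
\begin{aligned}
\dot\sigma_1&=G_1+\gamma u_1,& G_1&:=F_1-\ddot y_{{\rm ref},1}+\kappa_1\dot z_1,& U_1^\pm&:=\gamma u_1^\pm,\\
\dot\sigma_2&=G_2+a_2\dot u_2,& G_2&:=\dot f+\kappa_2\dot z_2,& U_2^\pm&:=\pm a_2\hat r .
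\end{aligned}
$$

A *tube* is given by four Lipschitz functions $\Sigma_i^\pm$ through the inequalities $\pm\sigma_i\le\Sigma_i^\pm$. As long as a trajectory has stayed in the tube, variation of constants gives

$$
\pm z_i(t)\le\pm e^{-\kappa_it}z_i(0)+\int_0^te^{-\kappa_i(t-r)}\big(\Sigma_i^\pm(r)\pm\beta_i(r)\big)\,dr. \tag{4.1}
$$

**Proposition 4.1.** *Let $\pm\sigma_i(0)<\Sigma_i^\pm(0)$ for $i=1,2$. Suppose there are $A,\delta,h>0$ and a compact $\mathcal K\subset Y$ such that every trajectory, as long as it has stayed in the tube, satisfies the following.*

*(T1) $y\in\mathcal K$, $\gamma>0$, $|G_i+U_i^\pm|\le A$, and $u_2^-+\hat r/k_3\le u_2\le u_2^+-\hat r/k_3$.*

*(T2) For each $i$, each sign and almost every $t$, at least one of these alternatives holds:*

- *(a) $\pm(G_i+U_i^\pm)(t)\le\dot\Sigma_i^\pm(t)$;*
- *(b) $\pm(G_i+U_i^\mp)(t)\le\dot\Sigma_i^\pm(t)$, $t\ge h$, and $\Sigma_i^\pm(t)\pm\beta_i(r)\ge\delta$ for almost all $r\in[t-h,t]$.*

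*Let the tuning satisfy $\psi_1\in W^{2,\infty}$ and, with $h'=\min\{h,\delta/(2A)\}$,*

$$
\kappa_3\ge7/h,\qquad c_1(A)<\delta,\qquad c_2(h')<\delta/2. \tag{4.2}
$$

*Then every maximal solution is regular and satisfies (4.1) for all $t\ge0$. Tunings satisfying (4.2) exist.*

In case (a) the tube opens faster than $\sigma_i$ can move. In case (b) the actuator is strong enough, and the tube is wide enough for the relay to respond.

*Proof.* *Step 1 (invariance).* Suppose that $t^*>0$ is the first time at which one of the four tube inequalities becomes an equality. By symmetry, let $\sigma_i(t^*)=\Sigma_i^+(t^*)$. On $[0,t^*]$ we have

$$
G_i+U_i^-\le\dot\sigma_i\le G_i+U_i^+,
$$

so $|\dot\sigma_i|\le A$. Put $\delta'=\min\{\delta-c_1(A),\delta/2-c_2(h')\}>0$. Choose a left neighbourhood of $t^*$ in which $\sigma_i\ge\Sigma_i^+-\delta'$. We claim that $\dot\sigma_i(t)\le\dot\Sigma_i^+(t)$ for almost all $t$ in it.

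In case (a) this is immediate.

In case (b) with $i=1$, we have $s_1(t)\ge\delta-\delta'\ge c_1(A)$. Lemma 3.3 gives $u_1(t)=u_1^-$, and the claim follows.

In case (b) with $i=2$, almost all $r\in[t-h',t]$ satisfy

$$
s_2(r)\ge\Sigma_2^+(t)-\delta'-Ah'+\beta(r)\ge\delta/2-\delta'\ge c_2(h').
$$

Lemma 3.2 gives $\operatorname{sat}_2(v_2(t))=u_2^-$. By (T1), $\dot u_2(t)=-\hat r$, and the claim follows again.

Thus $\sigma_i-\Sigma_i^+$ is negative and nonincreasing just before $t^*$, a contradiction. The solution stays in the tube, its outputs stay in $\mathcal K$, and Theorem 3.4(i) applies.

*Step 2 (a tuning).* Take any $\hat\theta,\nu_2>0$, the initialisation (3.2), and

$$
\kappa_3>\max\{7/h,\ 56A/\delta\},\qquad \psi_1\equiv\psi_2\equiv\psi,\qquad\nu_1=\kappa_3^2\psi^2. \tag{4.3}
$$

Then $A_\psi=0$, $\ell=\kappa_1$, $m=2\psi^2$ and $\bar\xi=M_1/\kappa_3$. As $\psi\to0$, we have $c_1(A)\to56A/\kappa_3<\delta$ and $c_2(h')\to0$. So (4.2) holds for small $\psi$. ∎

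*Proof of Theorem 3.4(iii).* Take $\beta=0$, $\kappa_1=\kappa_2=\kappa$ and $k_3\ge2a_2\hat r/\mu$. By (P) and (3.12), there is $A$ with $|G_i+U_i^\pm|\le A$ as long as $|z_j|,|\dot z_j|\le\rho$ for $j=1,2$. The first pair of inequalities in (3.12) also gives $\gamma>0$ there.

Choose $\delta>0$ with $\Sigma_0+2\delta\le\Sigma_*$ and $2\delta\le\kappa\varepsilon$. Put $h=\delta/(A+2\kappa\Sigma_0)$ and

$$
\Sigma_i^\pm(t)=\Sigma_0e^{-2\kappa t}+\delta+\delta\min\{t/h,1\}\le\Sigma_* .
$$

The initial values lie strictly inside this tube. In the tube, (4.1) gives $|z_i|\le\Sigma_*/\kappa\le\rho$, and hence $|\dot z_i|\le2\Sigma_*\le\rho$. So (3.12) applies.

Condition (T1) now follows from

$$
\pm a_2(u_2^\pm-u_2)=\pm(f+a_2u_2^\pm-\dot z_2)\ge\mu-2\Sigma_*\ge\mu/2 .
$$

For $t<h$ we have $\dot\Sigma_i^\pm\ge A$, which gives (a). For $t>h$, alternative (b) holds because

$$
\pm(G_i+U_i^\mp)\le-\mu+2\kappa\Sigma_*\le-2\kappa\Sigma_0\le\dot\Sigma_i^\pm .
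$$

Proposition 4.1, with the tuning (4.3), gives regularity. Finally, (4.1) gives $|z_i(t)|\le(2\Sigma_0/\kappa)e^{-\kappa t}+2\delta/\kappa$. ∎

## 5. The ITER benchmark

### 5.1. Setup

Time is measured in seconds. We use the values quoted in [1, Sections 2 and 6.1]:

$$
k_\alpha=7,\quad k_{DT}=3,\quad k_d=T_c=1,\quad \alpha_P=0.64,\quad\alpha_n=0.15,
$$

$$
\bar\tau=3.48,\quad\bar T=8.4\ \mathrm{keV},\quad\bar n_\alpha/\bar n_e=0.037,\quad a_2=0.1096 .
$$

The references equal $1$. The limits are $u_1\in[-1,2]$, $u_2\in[-1,1.004]$ and $10\ \mathrm{MW/s}$. With a stored energy of $332\ \mathrm{MJ}$, this gives $a_2\hat r\in[0.030,0.0302]$. The initial state is the operating point with $n_{DT}$ raised by 1% and $E$ lowered by 0.5%, and $u_2(0)=0$.

Put $\alpha=n_\alpha/\bar n_e$, $\phi=(2d_2+d_3)/\bar n_e$ and $\beta=d_4/\bar E$. The temperature, the relative reaction rate and the normalised radiation are

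$$
\frac T{\bar T}=\frac{1.963\,y_2}{2y_1-\alpha},\qquad
\mathcal R=\Big(\frac{y_1-2\alpha}{0.926}\Big)^2\frac{\langle\sigma v\rangle(T)}{\langle\sigma v\rangle(\bar T)},\qquad
\mathcal P=0.0385\,\frac{y_1(y_1+2\alpha)}{1.074}\sqrt{\frac T{\bar T}}.
$$

Since the quoted values are rounded, we fix the remaining coefficients by requiring the operating point to be an equilibrium. Thus

$$
f=-\frac{y_2}\tau+c_\alpha\mathcal R-\mathcal P+a_2,\qquad
\dot\alpha=-\frac\alpha{7\tau}+\frac{0.037}{7\bar\tau}\mathcal R+\frac{d_2}{\bar n_e}, \tag{5.1}
$$

with $c_\alpha=1/\bar\tau+0.0385-a_2\approx0.2163$. Likewise, $c_S:=\bar S/\bar n_e=(\frac13-\frac8{21}\cdot0.037)/\bar\tau\approx0.0917$.

We assume that the reactivity is $C^1$ on $[8.1,8.7]$ keV and that there

$$
\varsigma:=\frac{d\ln\langle\sigma v\rangle}{d\ln T}\in[2.6,3]. \tag{5.2}
$$

For the parametrisation [4] used in [1], $\varsigma$ runs from about $2.86$ to $2.74$ on this interval.

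We admit all disturbances of Section 2.1 with the following properties. Those of the benchmark in [1] are among them.

- **(D1)** $d_1=d_1'+d_1''$, where $d_1'$ is Lipschitz with constant $7\cdot10^{-4}$, $d_1'(0)=1$, $|d_1'-1|\le0.015$ and $-0.03\le d_1''\le0$.
- **(D2)** $d_2\le0.015\,\bar n_\alpha/\bar\tau$, $\phi\le0.0052$, $\phi(0)\le0.0035$ and $|\dot\phi|\le2\cdot10^{-4}$.
- **(D3)** $-0.01\le\beta\le0$, and $\beta=0$ outside the burst intervals $[2j,2j+0.1]$, $j=0,1,\dots$

### 5.2. Checking the conditions

**Proposition 5.1.** *In this setting, take the initialisation (3.2) and*

$$
\kappa_1=\hat\theta=\nu_2=0.1,\quad\kappa_2=0.25,\quad k_3=20,\quad\kappa_3=10^6,\quad\psi_1=\psi_2=\nu_1=10^{-12}.
$$

*Then, for all disturbances satisfying (D1)–(D3), the solution is regular and*

$$
|n_e(t)/\bar n_e-1|\le0.011,\qquad|E(t)/\bar E-1|\le0.009\qquad\text{for all }t\ge0. \tag{5.3}
$$

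*Proof.* We apply Proposition 4.1 with $Y=(0.9,1.1)^2$, $A=0.1$, $\delta=10^{-5}$ and $h=10^{-3}$. The tuning gives $c_1(A)<7\cdot10^{-6}$ and $c_2(h')<10^{-7}$, so (4.2) holds.

*Step 1 (the tube).* The boundaries are continuous and piecewise linear. Each falling piece ends on reaching $\delta$, after which the function is constant. The function $\Sigma_2^+$ is repeated with period $2$, and its area is given per period.

| boundary | value at $0$ | slopes | maximum | area above $\delta$ |
|---|---|---|---|---|
| $\Sigma_1^\pm$ | $0.0036$ | $0.1$ on $[0,h]$, then $-0.01$ | $0.0037$ | $\le0.0007$ |
| $\Sigma_2^-$ | $0.0053$ | $0.1$ on $[0,h]$, $0$ on $[h,0.1]$, then $-0.0055$ | $0.0054$ | $\le0.0032$ |
| $\Sigma_2^+$ | $\delta$ | $0.055$ on $[0,0.1+h]$, then $-0.0055$ | $\le0.0056$ | $\le0.0031$ |

Consider a trajectory as long as it has stayed in the tube. Since $z_1(0)=0.00926$ and $z_2(0)=-0.005$, (4.1) gives

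$$
|z_1|\le0.00926+0.0007+10\delta<0.011,\qquad z_2\le\frac{0.0031}{1-e^{-1/2}}+4\delta<0.009 .
$$

It also gives $z_2<0$ on $[0,0.1]$. The contributions of the initial value, the tube and the bursts bound $-z_2-4\delta$ by

- $0.005+0.0027+0.001$ for $t\le0.5$;
- $0.0045+0.0032+0.001$ for $0.5\le t\le2$;
- $0.0031+0.0032+0.0026$ for $t\ge2$.

So (5.3) holds in the tube. Moreover, $|\dot z_1|\le0.0037+0.0011<0.005$.

*Step 2 (confinement time).* The variable $x=(\tau/\bar\tau)^{0.36}$ obeys

$$
\dot x=0.36(\mathcal Q-x),\qquad x(0)=1,\qquad\mathcal Q=d_1y_1^{0.15}y_2^{-0.64},
$$

and $\dot\tau/\tau=(\mathcal Q-x)/x$. By (5.3) and (D1), $\mathcal Q-d_1'\in[-0.0376,0.0076]$. Hence $\mathcal Q$ and $x$ lie in $[0.947,1.023]$.

Split $x$ into the responses to $d_1'$ and to $\mathcal Q-d_1'$, with initial values $1$ and $0$. This gives $|\mathcal Q-x|\le0.0007/0.36+0.0452\le0.0472$. Therefore

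$$
2.99\le\tau\le3.71,\qquad|\dot\tau/\tau|\le0.05 .
$$

*Step 3 (ash).* While $\alpha\in[0.029,0.047]$, we have $y_1-2\alpha\in[0.895,0.953]$, $2y_1-\alpha\in[1.931,1.993]$ and $T\in[8.1,8.7]$ keV. By (5.2), the partial derivatives of $\ln\mathcal R$ with respect to $y_1,y_2,\alpha$ satisfy

$$
\Big|\frac2{y_1-2\alpha}-\frac{2\varsigma}{2y_1-\alpha}\Big|\le1.01,\qquad 2.57\le\frac\varsigma{y_2}\le3.03,\qquad
\Big|\frac\varsigma{2y_1-\alpha}-\frac4{y_1-2\alpha}\Big|\le3.17 .
$$

So $|\ln\mathcal R|\le0.0701$ and $\mathcal R\in[0.932,1.073]$.

The source terms of $\dot\alpha$ in (5.1) then sum to a value in $[0.00141,0.00179]$. The loss $\alpha/(7\tau)$ is below $0.00139$ at $\alpha=0.029$ and above $0.0018$ at $\alpha=0.047$. Thus $\alpha$ never leaves this interval, and $|\dot\alpha|\le0.00085$.

*Step 4 (fuelling).* From (2.1), $\tau(\dot y_1-\phi)=n_n/\bar n_e-y_1/3+8\alpha/21$. Differentiation gives

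$$
\tau\dot\sigma_1=c_S(1+u_1)-\frac{y_1/3-8\alpha/21}{\tau}+\mathcal E,
$$

$$
\mathcal E=-(1+\dot\tau)(\dot y_1-\phi)-\tfrac13\dot y_1+\tfrac8{21}\dot\alpha+\tau\dot\phi+0.1\,\tau\dot y_1 .
$$

The fraction lies in $[0.084,0.11]$, and $|\mathcal E|\le0.02$. Hence

$$
G_1+U_1^-\in[-0.044,-0.017],\qquad G_1+U_1^+\in[0.039,0.071].
$$

For both signs, (a) holds on $[0,h]$ and (b) holds afterwards. Also $\gamma=c_S/\tau>0$.

*Step 5 (heating).* We have $\mathcal P\in[0.036,0.041]$ and $c_\alpha\mathcal R\in[0.201,0.2321]$. With Steps 2 and 3, (5.1) gives

$$
|f|\le0.068,\qquad 0\le\partial_{y_2}f\le0.42,\qquad|\partial_{y_1}f|\le0.3,\qquad|\partial_\alpha f|\le0.83 .
$$

From $a_2u_2=\sigma_2-f-0.25z_2$ we get $|u_2|\le0.7$, while $\hat r/k_3<0.02$.

The terms of $\dot f$ due to $\tau$, $y_1$ and $\alpha$ are at most $0.0169$, $0.0015$ and $0.0008$ in modulus. Consequently,

$$
G_2=g_0+g_1\dot z_2,\qquad|g_0|\le0.0192,\quad0\le g_1\le0.67,\qquad\dot z_2=\sigma_2+\beta-0.25z_2 .
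$$

For the upper boundary, $\dot z_2\le0.0056+0.00225$, so $G_2\le0.0245$. Thus

$$
G_2+a_2\hat r\le0.055,\qquad G_2-a_2\hat r\le-0.0055 .
$$

So (a) holds on the intervals $[2j,2j+0.1+h]$, and (b) holds elsewhere.

For the lower boundary, the same estimate gives $-G_2\le0.0245$ outside the bursts. During the bursts, $-\dot z_2\le0.0154$: in the first one because $z_2<0$, and in the later ones because $\Sigma_2^-=\delta$. There $-G_2\le0.0296<a_2\hat r$, and $\Sigma_2^-$ does not fall. So (a) holds on $[0,h]$, and (b) holds afterwards.

These bounds also give $|G_2+U_2^\pm|\le A$. Hence (T1) and (T2) hold.

*Step 6 (initial values).* We have

$$
\sigma_1(0)=\phi(0)+0.00926\big(0.1-1/(3\bar\tau)\big)\in[0,0.0036).
$$

At $t=0$, $T/\bar T\approx0.9857$, so (5.2) gives $\mathcal R-1\in[-0.0231,-0.017]$. Also $\mathcal P\approx0.03891$. Hence $f(0)\in[-0.004,-0.002]$ and $\sigma_2(0)=f(0)-0.00125\in(-0.0053,0)$.

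The solution starts strictly inside the tube, and Proposition 4.1 completes the proof. ∎

The bands (5.3) lie inside the benchmark funnels of [1], whose widths never fall below 3% and 2.5%. The simulation in [1] shows peak errors of 3.9% and 3.2%, but with a much gentler tuning.

Proposition 5.1 concerns the noise-free model, and its constants could not be used with real diagnostics. For the tuning simulated in [1], Theorem 3.4(i) and Corollary 3.6 apply, but we have not proved a useful numerical error bound.

## 6. Conclusions

The corrections in the controller of [1] do more than prevent windup: they make it act as a relay on a variable containing the unmeasured error derivative. This allows the compatibility assumption to be replaced by conditions on the plant. The result is an exact boundedness criterion for damped plants with bounded coefficients, and prescribed bounds on the uncorrected errors under strict local authority and small initial errors. A comparable guarantee for moderate tunings and noisy measurements remains open.
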